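# Which Source Directions Should a Support Constrain? Minimax Acceptance Regions for Open-Set Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

An acceptance region for open-set domain generalization (OSDG) must cover shifted known classes and exclude unknown ones. The recent AdaSpike analysis obtains a spiked ellipsoid by minimizing an upper bound on these two errors. We solve the minimax problem for the errors themselves, in the same uncertainty model and over all acceptance rules. When each class-wise risk is at most one half, a finite-dimensional convex program gives the exact minimax open-set risk for any number of classes. Its class-wise solution keeps the spectral floor of AdaSpike and adds a *ceiling*: directions of large source variance are left unconstrained. A closed-form region with this structure has open-set risk at most 2.8 times the minimax OSDG risk, for every dimension, spectrum and number of classes. In high dimension we also find the sharp constant. By contrast, the spiked score can be asymptotically useless at every threshold while the risk of our region tends to zero. Finally, with $N$ samples, $d$ dimensions and $k$ spikes, we replace an estimation cost of order $\sqrt{d/N}$ by one of order $k/N$ in expectation, and show that this order is necessary.

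## 1 Introduction

In open-set domain generalization, a predictor is deployed in a domain that it has never seen and that may contain new classes (Shu et al., 2021). Each constraint on its acceptance region removes some unknown samples and risks removing shifted known ones. The balance differs from one feature direction to another, so we ask: *which source directions should a support constrain, and what is the smallest risk that any rule can guarantee?*

The closest result is Theorem 1 of Anonymous (2026), which underlies AdaSpike. It assumes that unknown features have bounded density on the sphere and that each class's second moment lies in a nuclear-norm ball. It bounds false rejection by Markov's inequality and false acceptance by Euclidean volume. The ellipsoid minimizing this bound raises the small source eigenvalues to a floor and keeps the large ones in proportion. No lower bound is given, so the theorem does not determine whether this ellipsoid has nearly the smallest risk. General moment-constrained testing theory supplies saddle points, but treats continuous observations by discretization (Magesh et al., 2022).

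Our starting point is that the sphere already limits each coordinate of a uniformly distributed feature to size about $d^{-1/2}$. A constraint along a direction of large source variance therefore excludes little surface area, yet it can still reject known samples. Euclidean volume misses this effect because it grows without bound as an axis lengthens.

Our contributions are the following.

- **Exact solution.** We determine the minimax open-set risk over all rules and describe the class-wise optimal spectrum (Theorem 1).
- **Explicit supports.** A floor and a ceiling give a universal approximation guarantee (Theorem 2). In high dimension the floor alone determines the risk to first order (Theorem 3). The spiked support has no constant-factor guarantee (Proposition 1).
- **Estimation.** We bound the risk of an empirical support without enlarging the uncertainty set (Theorem 4). This addresses the loose estimation radius that Anonymous (2026, Appendix C) identifies as a limitation.

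## 2 Theoretical Analysis

**Problem Setup.** Features lie on $\mathbb S^d$ with $d\ge2$, and $\sigma$ is the uniform probability measure. There are $K$ known classes. The representation and the prototypes $p_c$ are fixed, and predictors act on features.

The logarithmic map $\xi_c=\mathrm{Log}_{p_c}$ identifies $\mathbb S^d\setminus\{-p_c\}$ with the open ball of radius $\pi$ in $\mathbb R^d$. Its norm is the angle to $p_c$. Class-$c$ measures give no mass to $-p_c$, and class-$c$ scores are infinite there. For such a measure $\mu$, write $|\mu|$ for its mass and $\Sigma_c(\mu)=\int\xi_c\xi_c^\top d\mu$.

The OSDG risk is linear in the domain distribution, so it depends only on the average domain. This average consists of class masses $w_c>0$, class laws $P_c$, and an unknown measure $U$ of mass $w_U=1-\sum_cw_c>0$. We fix the masses and call $(P_c,U)$ *admissible* if the next two assumptions hold.

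**Assumption 1 (Bounded Unknown Density).** $U\le\kappa\sigma$, where $\kappa\ge w_U$. We put $\kappa_c=\kappa/w_c$.

**Assumption 2 (Second-Moment Uncertainty).** $\|\Sigma_c(P_c)-T_c\|_*\le\varepsilon_c$, where $T_c\succeq0$, $\operatorname{tr}T_c\le\pi^2/2$ and $\varepsilon_c>0$.

This is the model of Anonymous (2026, Theorem 1), with $T_c$ the source second moment and $\kappa$ equal to its density bound times the area of the sphere. The trace condition is automatic when $p_c$ is the normalized mean of the features defining $T_c$, because $\theta^2\le\pi^2(1-\cos\theta)/2$ on $[0,\pi]$.

**Definition 1 (Minimax Risks).** An acceptance rule is a measurable $a:\mathbb S^d\to[0,1]$, and a region is identified with its indicator. A predictor $h$ outputs class $c$ with probability $h_c$, where $\sum_ch_c\le1$. Their worst-case risks over admissible models are

$$
R(a)=\sup\Big[\sum_cw_c\!\int(1-a)\,dP_c+\int a\,dU\Big],\qquad
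\mathcal E(h)=\sup\sum_c\Big[w_c\!\int(1-h_c)\,dP_c+\int h_c\,dU\Big].
$$

For a closed-set classifier $f$, with $\sum_cf_c=1$, let $B(f)=\sup\sum_cw_c\int(1-f_c)\,dP_c$. The respective infima are $R^\star$, $\mathcal E^\star$ and $B^\star$.

Thus $R$ is the *open-set risk*, the sum of false rejection and false acceptance. The full *OSDG risk* $\mathcal E$ also counts misclassification. Directly from the definitions,

$$
\max\{R^\star,B^\star\}\le\mathcal E^\star,\qquad \mathcal E(af)\le B(f)+R(a).\tag{1}
$$

The geometry of the sphere enters through $s=d^{-1}\int\|\xi_c\|^2d\sigma$. Under $\sigma$ the angle has density proportional to $\sin^{d-1}\theta$, so

$$
\pi^2/4\le ds\le\pi^2/2,\qquad ds\to\pi^2/4\quad(d\to\infty).
$$

**Definition 2 (Spectral Floor and Ceiling).** Let $\gamma_{c,1}\ge\dots\ge\gamma_{c,d}$ be the eigenvalues of $T_c$, and use its eigenbasis for the coordinates $\xi_{c,j}$. As in AdaSpike, the floor $\tau_c$ solves $\sum_j(\tau_c-\gamma_{c,j})_+=\varepsilon_c$. Put

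$$
k_c=\#\{j:\gamma_{c,j}>\tau_c\},\qquad t_{c,j}=\max\{\gamma_{c,j},\tau_c\},\qquad T_c^\sharp=\operatorname{diag}(t_{c,j}),
$$

and let $n=\min_c(d-k_c)\ge1$. Let $v_c>0$ be the unique solution of

$$
F_c(v):=v\prod_{j=1}^d\max\Big\{1,\frac{sv}{t_{c,j}}\Big\}^{1/2}=\kappa_c.\tag{2}
$$

The ceiling is $sv_c$.

For $Q\succeq0$, write $H_c(Q)=\operatorname{tr}(T_cQ)+\varepsilon_c\|Q\|_{\rm op}$. Consider the joint and class-wise convex programs

$$
W=\min_{Q_1,\dots,Q_K\succeq0}\ \sum_cw_cH_c(Q_c)+\kappa\int\Big(1-\min_c\xi_c^\top Q_c\xi_c\Big)_+d\sigma,\tag{3}
$$

$$
W_c=\min_{Q\succeq0}\ H_c(Q)+\kappa_c\int(1-\xi_c^\top Q\xi_c)_+\,d\sigma.\tag{4}
$$

**Theorem 1 (Exact Minimax Support).**

*(a) Suppose $W_c\le1/2$ for every $c$. Then*

$$
R^\star=\min\{w_U,W\}\ \le\ \min\Big\{w_U,\sum_cw_cW_c\Big\}\ \le\ \mathcal E^\star.
$$

*If $W\le w_U$, every minimizer of (3) gives a minimax rule $a=(1-\min_c\xi_c^\top Q_c\xi_c)_+$. Otherwise $a\equiv1$ is minimax.*

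*(b) Suppose $W_c<\kappa_c$, that is, $Q=0$ does not solve (4). Then (4) has a minimizer $\operatorname{diag}(q_1,\dots,q_d)$ with*

$$
0\le q_1\le\dots\le q_{k_c}<q_{k_c+1}=\dots=q_d,\qquad
q_j=0\ \text{ whenever }\ \gamma_{c,j}>\frac{3W_c}{d-1}.
$$

The quantity $w_cW_c$ is at most the class-$c$ robust bound of AdaSpike. Part (a) therefore applies whenever those bounds are at most $w_c/2$. Part (b) shows that AdaSpike's isotropic block is exactly right for the true class-wise risk. The leading directions behave differently: beyond a finite variance, their optimal extent is infinite.

We next give a deterministic region in closed form. Let $J_c=\{j:t_{c,j}<sv_c\}$ and define

$$
A_c^\circ=\Big\{z:\sum_{j\in J_c}\frac{\xi_{c,j}(z)^2}{t_{c,j}}\le\frac{|J_c|+2}{2.8\,v_c}\Big\},\qquad
\Lambda=\min\Big\{w_U,\ \sum_cw_c\min\{v_c,\tfrac12\}\Big\}.\tag{5}
$$

Set $A^\circ=\mathbb S^d$ if $\Lambda=w_U$, and $A^\circ=\bigcup_{c:\,v_c\le1/2}A_c^\circ$ otherwise.

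**Theorem 2 (Universal Closed-Form Support).** *Under Assumptions 1 and 2 alone,*

$$
R(A^\circ)\le2.8\,\Lambda,\qquad \max\{B^\star,\Lambda\}\le\mathcal E^\star\le B^\star+2.8\,\Lambda.
$$

*Moreover, $R^\star\ge\Lambda$ when $K=1$, and $R^\star\ge\frac12K^{-2/(n+2)}\Lambda$ for every $K$.*

By (1), combining any classifier with $A^\circ$ gives OSDG risk at most its closed-set risk plus $2.8\,\mathcal E^\star$. No separation between the classes is needed.

The region $A_c^\circ$ has the AdaSpike shape when the ceiling exceeds every $t_{c,j}$. However, (2) shows that a direction with $\gamma_{c,j}\ge2\tau_c$ is constrained only if $\kappa_c>(2\tau_c/s)\,2^{(d-k_c)/2}$. For moderate density bounds, it is enough to constrain the floor directions. Let $\Pi_c$ project onto the coordinates $j>k_c$.

**Theorem 3 (Sharp High-Dimensional Risk).** *Suppose $\tau_c\le s/2$ for all $c$, and $\Lambda_0:=\sum_cw_c\tau_c/s\le w_U$. For $\eta\in(0,1)$, let*

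$$
A^{\rm res}=\bigcup_c\big\{\|\Pi_c\xi_c\|^2\le(1-\eta)(d-k_c)s\big\}.
$$

*Then*

$$
\Lambda_0\le R^\star\le R(A^{\rm res})\le\frac{\Lambda_0}{1-\eta}+\kappa Ke^{-n\eta^2/4}.
$$

*In particular, if $n\to\infty$ and $\log(\kappa K/\Lambda_0)=o(n)$, then*

$$
R^\star=(1+o(1))\,\frac{4d}{\pi^2}\sum_cw_c\tau_c,
$$

*and $A^{\rm res}$ attains this value for a suitable $\eta\to0$.*

The last theorem accounts for sampling. Condition on the source domains and class counts. Let $\widehat T_c$ be the empirical second moment of $N_c$ independent class-$c$ features, which may come from different domains. Take Assumption 2 with the *unobserved* center $T_c=\mathbb E\widehat T_c$, so that $\varepsilon_c$ measures domain shift only. If the second moments of any two domains are within $b_c$ in nuclear norm, convexity allows $\varepsilon_c=b_c$.

**Theorem 4 (Finite-Sample Risk).** *Let $\ell$ be an integer with $\max\{1,2\max_ck_c\}\le\ell<d$, and let $\widehat\Pi_c$ project onto the $d-\ell$ trailing eigenvectors of $\widehat T_c$. For $\eta\in(0,1)$, the region $\widehat A=\bigcup_c\{\|\widehat\Pi_c\xi_c\|^2\le(1-\eta)(d-\ell)s\}$ satisfies*

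$$
\mathbb E\,R(\widehat A)\le\frac{d}{(1-\eta)(d-\ell)}\sum_cw_c\Big[\Big(1+\frac{3k_c}{\ell}\Big)\frac{\tau_c}{s}+\frac{12k_c}{N_c}\Big]+\kappa Ke^{-(d-\ell)\eta^2/4}.
$$

*Conversely, let $K=1$, $w_1=w_U=1/2$, $1\le k<d$ and $N\ge2k$. For every $\varepsilon_1>0$ and every learner $\widehat a$ using $N$ samples, some source law with $\operatorname{rank}T_1\le k$ has $\mathbb E\,R(\widehat a)\ge k/(8N)$. Over these laws, $R^\star\to0$ uniformly as $\varepsilon_1\to0$.*

In the regime of Theorem 3, the learned region is asymptotically minimax when $\max_ck_c\ll\ell\ll d$ and $k_c/N_c\ll d\tau_c$ uniformly in $c$. This permits $N_c\ll d$. Anonymous (2026) instead enlarges $\varepsilon_c$ by a radius of order $\sqrt{d/N_c}$. Since $d\tau_c\ge\varepsilon_c$, the lower bound in Theorem 3 shows that a guarantee over the enlarged ball must pay for that radius.

## 3 Method

### 3.1 Selecting the Constrained Directions

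For each class, diagonalize $T_c$ and solve two monotone scalar equations: the floor equation for $\tau_c$, then (2) for $v_c$. Directions whose floored eigenvalue reaches the ceiling are omitted from the score. The others are weighted by their inverse floored eigenvalues. The constant $s$ is a one-dimensional integral that depends only on $d$.

### 3.2 Open-Set Inference

Accept a feature if it lies in $A^\circ$, and label it with any closed-set classifier. In the regime of Theorem 3, $A^{\rm res}$ has the better guarantee. Its empirical version $\widehat A$ uses only $\ell$, $\eta$ and one principal component analysis per class.

## 4 Comparison with Spiked Supports

Take $K=1$ and $w_1=w_U=1/2$, and drop the class index. Rejecting everything has risk $1/2$. The support of Anonymous (2026, Theorem 1) is

$$
A_y=\{z:\xi(z)^\top(T^\sharp)^{-1}\xi(z)\le y\}
$$

at a prescribed level $y=y^\star$.

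**Proposition 1 (Suboptimality of the Spiked Support).**

*(a) Fix $\beta\in(0,1]$. Let $\kappa=1/2$, $T=\operatorname{diag}(\beta s,\dots,\beta s,0)$ and $\varepsilon=s/\sqrt d$. Then*

$$
\liminf_{d\to\infty}\ \inf_yR(A_y)\ge\beta/2,\qquad\text{while}\qquad R(A^\circ)\le1.4\,d^{-1/6}\ \text{ for all large }d.
$$

*(b) For every instance with $d\tau\le1/2$,*

$$
R(A_{y^\star})\ge\tfrac12\,\pi^{-2/(d+2)}(d-k)\tau.
$$

*If also $d\to\infty$, $k=o(d)$ and $\log(\kappa/\tau)=o(d)$, then $R(A_{y^\star})\ge(\pi^2/4-o(1))R^\star$.*

Part (a) is a failure of shape, which no choice of threshold repairs. Part (b) shows that the prescribed support loses a factor of at least about 2.47 even with few spikes, whereas $A^{\rm res}$ loses $1+o(1)$. Both parts concern the theoretical support. The AdaSpike implementation learns its scales by gradient descent.

## 5 Related Work

**Moment-Constrained Testing.** Quadratic certificates for worst-case probabilities go back to multivariate Chebyshev inequalities (Marshall & Olkin, 1960; Vandenberghe et al., 2007). Lanckriet et al. (2002) use moment bounds for novelty detection with half-spaces. Least favorable distributions come from robust testing (Huber, 1965), and Magesh et al. (2022) give general duals under moment constraints. Theorem 1(a) uses this duality principle. What we add is the finite-dimensional solution on the sphere, its spectrum, and explicit matching risk bounds.

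**Supports and Spectral Flooring.** The model, the floor and the bound $H_c$ are taken from Anonymous (2026). Flooring also appears in the flattest state of a trace-distance ball (Hanson & Datta, 2017; Horodecki et al., 2017). The upper clipping there conserves trace, whereas our ceiling comes from the density bound. Gao et al. (2025) learn small ellipsoids for a single distribution, and Yang & Jin (2026) study prediction sets that are valid for finitely many distributions.

**Residual Scores.** Detecting outliers from low-variance directions is an established idea (Jackson & Mudholkar, 1979; Wang et al., 2022; Di Salvo et al., 2026). Theorems 3 and 4 give conditions under which it is minimax among all rules. For the reconstruction error of principal components, see Rudi et al. (2013) and Reiß & Wahl (2020). Our proof of Theorem 4 draws on the resolvent approach of Rudi et al., the approximation argument of Bach (2017), and leave-one-out reasoning as in Mourtada & Rosasco (2022).

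## 6 Conclusion

For the true worst-case risk on the sphere, a class support has two spectral levels. Domain uncertainty sets a floor, below which directions share one scale. The density bound on unknowns then sets a ceiling, above which directions are unconstrained. Together they give a constant-factor guarantee that the spiked support lacks. Appendix B states the limits of these results.

## A Proofs

### A.1 Preliminary Bounds

We drop class indices when one class is fixed, except on $\kappa_c$ and $W_c$. For a symmetric matrix, $X_+$ denotes its positive part. By Weyl's inequalities, $\operatorname{tr}X_+$ is monotone in the semidefinite order.

Trace duality gives $\int\xi_c^\top Q\xi_c\,dP_c\le H_c(Q)$ for admissible $P_c$. For $A_c=\{\xi_c^\top Q_c\xi_c\le1\}$, Markov's inequality and a union bound then give

$$
R\Big(\bigcup_cA_c\Big)\le\sum_cw_c\big[H_c(Q_c)+\kappa_c\sigma(A_c)\big].\tag{6}
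$$

The matrix $T^\sharp-T$ is positive semidefinite, has trace $\varepsilon$, and is supported on the coordinates $j>k$. Hence

$$
\operatorname{tr}(T^\sharp Q)\le H(Q),\tag{7}
$$

with equality if $Q$ is diagonal and $Q_{jj}=\|Q\|_{\rm op}$ for all $j>k$.

Under $\sigma$, the vector $\xi$ has second moment $sI$ and Lebesgue density $\psi(\|x\|^2)$, where

$$
\psi(u)\propto\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^{d-1}=\prod_{i\ge1}\Big(1-\frac{u}{i^2\pi^2}\Big)^{d-1}\quad(0\le u<\pi^2)
$$

and $\psi(u)=0$ for $u\ge\pi^2$. The product shows that $\psi$ is log-concave. Since $\sum_i(i\pi)^{-2}=1/6$, it also shows that $\psi(u)e^{(d-1)u/6}$ is nonincreasing. In particular, $\psi$ is nonincreasing.

The next lemma uses the crossing argument of Karlin & Novikoff (1963). Related moment comparisons appear in Nayar & Oleszkiewicz (2012).

**Lemma 1 (Gaussian Comparison).** *Let $\xi$ have its law under $\sigma$, and let $\Pi$ be an orthogonal projection of rank $r\ge1$. Then:*

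1. *$\operatorname{Var}\|\xi\|^2\le2ds^2$.*
2. *The density of $\Pi\xi$ on the range of $\Pi$ is at most $(2\pi s)^{-r/2}$.*
3. *$\sigma\{\|\Pi\xi\|^2\le(1-\eta)rs\}\le e^{-r\eta^2/4}$ for $\eta\in(0,1)$.*

*Proof.* Let $G\sim N(0,sI)$, and let $f,g$ be the densities of $\|\xi\|^2$ and $\|G\|^2$. The ratio $f/g\propto\psi(u)e^{u/(2s)}$ is log-concave. So $\{f\ge g\}$ is a bounded interval, and it is nondegenerate because both densities integrate to one.

For a continuous convex $\Phi$, let $l$ be the affine function agreeing with $\Phi$ at the endpoints of this interval. Then $(\Phi-l)(f-g)\le0$. The densities have equal means, so $\int l(f-g)=0$. Therefore $\mathbb E\Phi(\|\xi\|^2)\le\mathbb E\Phi(\|G\|^2)$. Taking $\Phi(u)=u^2$ proves part 1.

Both vectors have a uniform direction independent of their length. Conditioning on the direction gives, for $x>0$,

$$
\mathbb Ee^{-x\|\Pi\xi\|^2/2}\le\mathbb Ee^{-x\|\Pi G\|^2/2}=(1+xs)^{-r/2}.\tag{8}
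$$

The density $f_\Pi$ of $\Pi\xi$ is radial and nonincreasing, because $\psi$ is nonincreasing. Multiplying (8) by $x^{r/2}$ gives $\int f_\Pi(y/\sqrt x)e^{-\|y\|^2/2}dy\le s^{-r/2}$. Monotone convergence as $x\to\infty$ proves part 2.

Finally, the Chernoff bound from (8) with $1+xs=(1-\eta)^{-1}$ is $((1-\eta)e^\eta)^{r/2}\le e^{-r\eta^2/4}$. This proves part 3. □

Call $\mu$ a *witness* for class $c$ if $|\mu|\le1/2$ and $\operatorname{tr}(\Sigma_c(\mu)-T_c)_+\le\varepsilon_c$. The second condition holds whenever $\Sigma_c(\mu)\preceq T_c^\sharp$. Multiplying a witness by a number in $[0,1]$ gives another witness.

**Lemma 2 (Lower Bounds from Witnesses).** *Let $\mu_c$ be witnesses and put $M=\sum_cw_c|\mu_c|$.*

1. *If $|\mu_c|<1/2$, some admissible $P_c$ satisfies $P_c\ge\mu_c$.*
2. *If $\sum_cw_c\mu_c\le\kappa\sigma$, then $R^\star\ge\min\{w_U,M\}$.*
3. *If $w_c\mu_c\le\kappa\sigma$ for each $c$, then $\mathcal E^\star\ge\min\{w_U,M\}$.*

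*Proof.* For part 1, diagonalize $\Delta=(T-\Sigma(\mu))_+=\sum_j\delta_ju_ju_j^\top$. If $\Delta=0$, put the missing mass at $p$. Otherwise set $\varrho^2=\operatorname{tr}\Delta/(1-|\mu|)$. We have $\varrho<\pi$ because $\operatorname{tr}\Delta\le\operatorname{tr}T\le\pi^2/2$. For each $j$, add mass $\delta_j/\varrho^2$ at $\xi=\varrho u_j$. In both cases we obtain a probability measure $P$ with

$$
\Sigma(P)-T=\Sigma(\mu)+\Delta-T=(\Sigma(\mu)-T)_+,
$$

so $P$ is admissible.

For parts 2 and 3, scaling and a limit let us assume that $M\le w_U$ and all $|\mu_c|<1/2$. Choose $P_c\ge\mu_c$, and let $m_c$ be the density of $w_c\mu_c$ with respect to $\sigma$. Any measure $U_0\le\kappa\sigma$ of mass at most $w_U$ extends to an admissible $U$ by adding a fraction of $\kappa\sigma-U_0$.

For part 2, take $U_0=(\sum_cm_c)\sigma$. Every rule has risk at least $\int(1-a)\,dU_0+\int a\,dU_0=M$.

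For part 3, take $U_0=(\max_cm_c)\sigma$. Every predictor has risk at least

$$
\sum_c\int\big[(1-h_c)m_c+h_c\max_{c'}m_{c'}\big]d\sigma\ge M.\qquad\square
$$

### A.2 Proof of Theorem 1

**(A) Upper bounds.** Both programs attain their minima, since their objectives are continuous and $H_c(Q)\ge\varepsilon_c\|Q\|_{\rm op}$. Put $S_c=\xi_c^\top Q_c\xi_c$ and $a=(1-\min_cS_c)_+$. Since $1-a\le S_c$ for every $c$, the risk $R(a)$ is at most the objective in (3). Also $R(1)=w_U$. Finally, $a\le\sum_c(1-S_c)_+$ gives $W\le\sum_cw_cW_c$.

**(B) Lower bounds.** Let $\mathcal G=\{g\in L^\infty(\sigma)^K:g_c\ge0,\ \sum_cg_c\le1\}$, which is convex and weak-\* compact. Write $\mu_c=\kappa_cg_c\sigma$. Pointwise maximization shows that the objective in (3) is $\max_{g\in\mathcal G}L(Q,g)$, where

$$
L(Q,g)=\sum_cw_c\big[|\mu_c|+H_c(Q_c)-\operatorname{tr}(\Sigma_c(\mu_c)Q_c)\big].
$$

Sion's theorem (1958) allows the infimum and supremum of a separately continuous convex–concave function on convex sets to be exchanged when one set is compact. Thus $W=\max_g\inf_QL(Q,g)$. The maximum is attained because the infimum is upper semicontinuous in $g$.

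Fix a maximizer. Its infimum is finite, so homogeneity forces $\operatorname{tr}(\Sigma_c(\mu_c)Q)\le H_c(Q)$ for all $Q\succeq0$, and hence $W=\sum_cw_c|\mu_c|$. Taking $Q$ to be the projection onto the positive eigenspace of $\Sigma_c(\mu_c)-T_c$ gives $\operatorname{tr}(\Sigma_c(\mu_c)-T_c)_+\le\varepsilon_c$. Integrating $1\le x+(1-x)_+$ at $x=\xi_c^\top Q\xi_c$ against $\mu_c\le\kappa_c\sigma$ gives

$$
|\mu_c|\le\inf_{Q\succeq0}\Big[H_c(Q)+\kappa_c\int(1-\xi_c^\top Q\xi_c)_+d\sigma\Big]=W_c.\tag{9}
$$

The $\mu_c$ are therefore witnesses, and Lemma 2(2) gives $R^\star\ge\min\{w_U,W\}$.

Running the same argument with class $c$ alone produces a witness of mass $W_c$ dominated by $\kappa_c\sigma$. Lemma 2(3) now completes part (a).

**(C) A diagonal program.** Fix a class with $W_c<\kappa_c$. Let $q\in[0,\infty)^d$ minimize the continuous coercive function

$$
\Psi(q)=\sum_jt_jq_j+\kappa_c\int(1-S)_+d\sigma,\qquad S(\xi)=\sum_jq_j\xi_j^2.
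$$

Put $E=\{S<1\}$, $\mu=\kappa_c\sigma|_E$ and $m_j=\int\xi_j^2d\mu$. The set $\{S=1\}$ is null, so $\partial_j\Psi=t_j-m_j$. Optimality gives

$$
m_j\le t_j,\qquad m_j=t_j\ \text{ if }q_j>0.\tag{10}
$$

It follows that $\Psi(q)=|\mu|$. Sign symmetry gives $\Sigma(\mu)=\operatorname{diag}(m_j)\preceq T^\sharp$. By (7), the argument for (9) applies, so $|\mu|\le W_c<\kappa_c$. Thus $E$ is not the whole ball, and $\pi^2\max_jq_j>1$.

**(D) Ordering the spectrum.** Suppose $q_i>q_j$, and let $\xi'$ be $\xi$ with these two coordinates exchanged. By symmetry of $\sigma$,

$$
m_j-m_i=\frac{\kappa_c}{2}\int(\xi_j^2-\xi_i^2)\big(\mathbf 1_E(\xi)-\mathbf 1_E(\xi')\big)d\sigma.
$$

The integrand is nonnegative because $S(\xi')-S(\xi)=(q_i-q_j)(\xi_j^2-\xi_i^2)$.

The largest entry of $q$ exceeds $\pi^{-2}$ and is not $q_j$. So there is a point $x$ in the open ball with $x_j=0$, $x_i\ne0$ and $S(x)=1$. Enlarging it slightly gives $S(x')<1<S(x)$. The integrand is positive near this point, so $m_i<m_j$.

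By (10), $q_i>q_j$ therefore implies $t_i=m_i<m_j\le t_j$. Hence $q$ is nondecreasing and is constant on $j>k$. If $k\ge1$ and $q_k=q_{k+1}$, both are positive. Symmetry and (10) would then give $t_k=t_{k+1}$, which is false.

Equality now holds in (7), so the objective of (4) at $\operatorname{diag}(q)$ equals $\Psi(q)=|\mu|\le W_c$. Thus $\operatorname{diag}(q)$ is a minimizer and $|\mu|=W_c$.

**(E) Unconstrained directions.** Under $\mu/|\mu|$, condition on all coordinates except $\xi_j=x$. The conditional density is $e^{-(d-1)x^2/6}$ times a nonincreasing function of $x^2$. Under $N(0,3/(d-1))$, such a function has nonpositive covariance with $x^2$. The conditional second moment is therefore at most $3/(d-1)$, and $m_j\le3W_c/(d-1)$. If $\gamma_j$ exceeds this value, (10) forces $q_j=0$. □

### A.3 Proof of Theorem 2

**(A) Risk of one support.** Fix a class and write $v=v_c$ and $r=|J|$. If $r=0$, the support has no false rejection and its term in (6) is $w_c\kappa_c=w_cv$.

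Suppose $r\ge1$. Put $C=2.8$, $x=1+r/2$ and $\rho=2x/(Cv)$. The support corresponds to the diagonal matrix with $Q_{jj}=\mathbf 1\{j\in J\}/(\rho t_j)$. The set $J$ contains all floor coordinates, so equality holds in (7):

$$
H(Q)=r/\rho=Cv(1-1/x).
$$

Equation (2) reads $\kappa_c\prod_{j\in J}t_j^{1/2}=v(sv)^{r/2}$. Lemma 1(2) and the volume formula for an $r$-dimensional ellipsoid give

$$
\kappa_c\sigma(A_c^\circ)\le\kappa_c(2\pi s)^{-r/2}\frac{(\pi\rho)^{r/2}}{\Gamma(x)}\prod_{j\in J}t_j^{1/2}
=v\,\frac{(x/C)^{x-1}}{\Gamma(x)}.
$$

Stirling's lower bound and $\log y\le y/e$ give

$$
\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x\ge\big(x/e^{1+1/(4\pi e)}\big)^x\ge(x/C)^x,
$$

since $e^{1+1/(4\pi e)}=2.799\ldots$. Therefore $\kappa_c\sigma(A_c^\circ)\le Cv/x$, and the class contributes at most $Cw_cv$ to (6).

An omitted class costs at most $w_c\le Cw_c/2$, and accepting everything costs $w_U$. Hence $R(A^\circ)\le C\Lambda$.

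**(B) Contracting the uniform measure.** For $0<v\le1/2$, let $D$ be diagonal with $D_{jj}^2=\min\{1,t_j/(sv)\}$. Let $\mu_{c,v}$ be $v$ times the law of $D\xi$ under $\sigma$, viewed as a measure on the sphere. Its second moment is $vsD^2\preceq T^\sharp$, so it is a witness. Since $\psi$ is nonincreasing, its density satisfies

$$
\frac{v\,\psi(\|D^{-1}y\|^2)}{\det D}\le\frac{v}{\det D}\,\psi(\|y\|^2).
$$

That is, $\mu_{c,v}\le F_c(v)\sigma$. Take $v=\min\{v_c,1/2\}$. Lemma 2 gives $\mathcal E^\star\ge\Lambda$, and also $R^\star\ge\Lambda$ when $K=1$. The remaining bounds on $\mathcal E^\star$ follow from (1).

**(C) Open-set risk for several classes.** Put $\theta=K^{-2/(n+2)}$, $u_c=\theta\min\{v_c,1/2\}$ and $M=\sum_cw_cu_c$. If $su_c\le\tau_c$, then $F_c(u_c)=u_c$. Otherwise all floor factors in (2) exceed one at both $u_c$ and $v_c$, so

$$
F_c(u_c)\le(u_c/v_c)^{1+n/2}F_c(v_c)\le\kappa_c/K.
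$$

Thus $\sum_cw_c\mu_{c,u_c}\le(M+\kappa)\sigma$. Scale these witnesses by $\kappa/(M+\kappa)$. Lemma 2(2) and $\kappa\ge w_U$ give

$$
R^\star\ge\min\Big\{w_U,\frac{M\kappa}{M+\kappa}\Big\}\ge\frac12\min\{w_U,M\}\ge\frac{\theta\Lambda}{2}.\qquad\square
$$

### A.4 Proof of Theorem 3

The measure $\mu_c=(\tau_c/s)\sigma$ has mass at most $1/2$ and second moment $\tau_cI\preceq T_c^\sharp$. Moreover $\sum_cw_c\mu_c=\Lambda_0\sigma\le\kappa\sigma$. Lemma 2(2) gives the lower bound.

Equality in (7) gives $H_c(\Pi_c)=(d-k_c)\tau_c$. The upper bound follows from (6) and Lemma 1(3).

For the limit, take $\eta^2=4n^{-1}\log(n\kappa K/\Lambda_0)$, which tends to zero. The exponential term then equals $\Lambda_0/n$, and $ds\to\pi^2/4$. □

### A.5 Proof of Theorem 4

Fix a class with tangent samples $x_1,\dots,x_N$, so that $\|x_i\|\le\pi$.

**(A) A resolvent bound.** Let $Y=N^{-1}\sum_{i\in\mathcal I}x_ix_i^\top$ for a fixed index set $\mathcal I$, and let $\bar Y=\mathbb EY$. For $\lambda>0$ we claim

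$$
\mathbb E(Y+\lambda I)^{-1}\preceq\Big(1+\frac{\pi^2}{N\lambda}\Big)(\bar Y+\lambda I)^{-1}.\tag{11}
$$

Fix a vector $u$ and put $b=(\bar Y+\lambda I)^{-1}u$. Splitting $u=Yb+(u-Yb)$ and maximizing the two parts separately gives

$$
u^\top(Y+\lambda I)^{-1}u=\max_y\big[2u^\top y-y^\top Yy-\lambda\|y\|^2\big]\le b^\top Yb+\|u-Yb\|^2/\lambda.
$$

The vector $u-Yb$ has mean $\lambda b$. By independence, its total variance is at most $\pi^2b^\top\bar Yb/N$. The expectation of the right side is therefore at most $(1+\pi^2/(N\lambda))\,b^\top(\bar Y+\lambda I)b$, which proves (11).

**(B) The empirical residual.** Write $T=T'+T''$, where $T'$ contains the $k$ leading spectral components. Let $\vartheta=\operatorname{tr}T''$ and $\lambda=2\pi^2/N$. Define $Z=\operatorname{tr}(T'(\widehat T+\lambda I)^{-1})$. Define $Z_i$ in the same way with the $i$th summand deleted from $\widehat T$.

Then $Z\le Z_i$, and $Z_i$ is independent of $x_i$. The matrix with one summand deleted has mean at least $T-(\pi^2/N)I$, so (11) gives

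$$
\mathbb EZ_i\le\tfrac32\operatorname{tr}\big(T'(T+(\pi^2/N)I)^{-1}\big)\le\tfrac32k.
$$

Let $\widehat\gamma$ be the $(\ell+1)$st largest eigenvalue of $\widehat T$. The range of $\Pi$ has codimension $k$. By interlacing, the compression of $\widehat T$ to this range has at least $\ell+1-k\ge\ell/2$ eigenvalues that are at least $\widehat\gamma$. Hence

$$
\widehat\gamma\le\frac{2}{\ell N}\sum_i\|\Pi x_i\|^2,\qquad
\mathbb E[\widehat\gamma Z]\le\frac{2}{\ell N}\sum_i\mathbb E\|\Pi x_i\|^2\,\mathbb EZ_i\le\frac{3k\vartheta}{\ell}.
$$

Since $\widehat\Pi\preceq(\widehat\gamma+\lambda)(\widehat T+\lambda I)^{-1}$ and $\operatorname{tr}(T''\widehat\Pi)\le\vartheta$,

$$
\mathbb E\operatorname{tr}(T\widehat\Pi)\le\vartheta+\mathbb E[(\widehat\gamma+\lambda)Z]\le\Big(1+\frac{3k}{\ell}\Big)\vartheta+\frac{3\pi^2k}{N}.
$$

Now use $\vartheta+\varepsilon=(d-k)\tau\le d\tau$ and $\pi^2\le4ds$ to obtain

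$$
\mathbb EH(\widehat\Pi)\le ds\Big[\Big(1+\frac{3k}{\ell}\Big)\frac\tau s+\frac{12k}{N}\Big].
$$

Apply (6) and Lemma 1(3) conditionally on the samples, then take expectations. This proves the upper bound.

**(C) Necessity of $k/N$.** Draw $z_1,\dots,z_k$ independently from $\sigma$, and let the source law be

$$
P=(1-k/N)\delta_p+N^{-1}\sum_i\delta_{z_i}.
$$

Its second moment has rank at most $k$ and trace at most $\pi^2/2$. The pair consisting of $P$ and $U=\sigma/2$ is admissible.

Let $V$ count the atoms $z_i$ absent from the sample. Then $\mathbb EV=k(1-1/N)^N\ge k/4$. Given the sampled indices, the sample and the learner's randomness, the absent atoms remain uniform. With $\bar a=\int\widehat a\,d\sigma$, the average risk is at least

$$
\tfrac12\mathbb E\big[(V/N)(1-\bar a)+\bar a\big]\ge\frac{\mathbb EV}{2N}\ge\frac{k}{8N}.
$$

Some choice of the atoms has risk at least this average.

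Finally, $\tau\le\varepsilon/(d-k)$ for every such law, and (2) gives $v_1^3\le\kappa_1^2\tau/s$. Theorem 2 shows that $R^\star\to0$ uniformly as $\varepsilon\to0$. □

### A.6 Proof of Proposition 1

**(A) Failure at every threshold.** For large $d$ we have $\tau=s/\sqrt d<\beta s$, and $v=d^{-1/6}<\beta$ solves (2) with $\kappa_1=1$. Theorem 2 gives the bound on $R(A^\circ)$.

Fix $\eta\in(0,1)$ and put $y_0=(1+\eta)d/\beta$. Spread mass $\beta/(1+\eta)$ uniformly over the points with coordinates $\xi_j=\pm\sqrt{(1+\eta)t_j/\beta}$, and put the remaining mass at $p$. These points have squared norm at most $(1+\eta)ds<\pi^2$ and score $y_0$. The resulting law has second moment $T^\sharp$, so it is admissible. Thus $R(A_y)\ge\beta/(2(1+\eta))$ for every $y<y_0$.

Under $\sigma$, the score is at most $\|\xi\|^2/(\beta s)+\sqrt d\,\xi_d^2/s$. After division by $d$, the first term tends to $1/\beta$ in probability by Lemma 1(1), and the second has mean $d^{-1/2}$. Hence $R(A_y)\ge\sigma(A_{y_0})/2\to1/2$ uniformly over $y\ge y_0$. Letting $\eta\to0$ proves part (a).

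**(B) The prescribed threshold.** Let $\nu_d$ be the area of $\mathbb S^d$ and $\omega_d$ the volume of the unit ball in $\mathbb R^d$. In our notation, the scale given by Anonymous (2026, Appendix A.4) is

$$
y^\star=\Big(\frac{2\nu_d}{\kappa_1\omega_d\det(T^\sharp)^{1/2}}\Big)^{2/(d+2)}.
$$

Here $\nu_d/\omega_d=d\int_0^\pi\sin^{d-1}\theta\,d\theta\le\pi d$, while $\kappa_1\ge1$ and $\det T^\sharp\ge\tau^d$. Therefore

$$
y^\star\tau\le(2\pi d\tau)^{2/(d+2)}\le\pi^{2/(d+2)}.
$$

Take $x$ slightly larger than $\pi^{2/(d+2)}$. For each $j>k$, place mass $\tau/x$ at $\xi=\sqrt x\,e_j$, where $e_j$ is the $j$th coordinate vector. This is a witness of mass $(d-k)\tau/x<1/2$, and $A_{y^\star}$ rejects all of it. Apply Lemma 2(1) and let $x$ decrease to $\pi^{2/(d+2)}$. This proves the first claim of part (b). The second follows from Theorem 3, whose hypotheses hold because $d\tau\le1/2\le ds/2$. □

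## B Limitations

The exact minimax rule is randomized. Its spectral description is class-wise, and we do not claim that the joint minimizer in (3) is diagonal when classes overlap. We do not compute the closed-set value $B^\star$ or claim that the constant 2.8 is optimal.

The lower bounds concern one nuclear-norm ball per class. Further information, such as separate constraints around each source domain, could reduce the risk. Theorem 4 holds in expectation and needs an upper bound on the spike dimension. It also treats the representation and prototypes as independent of the samples used to estimate the second moments.

We report no experiments. Real unknown classes may concentrate near known ones, which would make $\kappa$ very large. Theorem 2 still applies in that case, but the asymptotic regime of Theorem 3 may not.
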